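\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\PP{\mathcal P}
\def\TT{\mathcal T}
\def\LL{\mathcal L}
\def\WW{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf A Quadratic Sample Size Threshold for the Approximate Whittle Likelihood of the Vector Exponential Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The vector exponential (VEXP) model of Holan, McElroy, and Wu describes the Wold filter of an $m$-variate time series through $q$ unconstrained cepstral matrices. For large $m$ or $q$, they propose fitting it by the Whittle likelihood on a grid of Fourier frequencies. We determine how long the series must be for this likelihood to be almost surely bounded. Let the grid have $n$ points, where $n$ lies between the series length $T$ and $2T$. As $q\to\infty$, the threshold for $n$ is asymptotic to $(m^2-1)q^2$, uniformly in $m\ge2$. By comparison, $q+1$ observations suffice for the scalar exponential model, and $m(q+1)$ suffice for a vector autoregression. When $q$ is large and $n\le(m^2-1)q^2/25$, almost every sample, including white noise, can be fitted with arbitrarily small residuals on the grid. We also give explicit bounds for $q\ge6$. Finally, when $m\ge12$, $q\ge4$, and $n=T$, the samples with unbounded likelihood form a dense $G_\delta$ set, however long the series is.

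\medskip\noindent
{\bf Keywords:} Cepstral matrices; Fourier frequencies; Matrix exponential; Maximum likelihood threshold; Periodogram; Whittle likelihood.

\section{Introduction}

This paper concerns the amount of data needed to fit the VEXP model of \citet{HMW}, a multivariate version of the exponential model of \citet{Bloomfield}. The Wold filter of a VEXP($q$) process is the exponential of a matrix polynomial of degree $q$, so every parameter value yields a stable and invertible process. The model can therefore be handed to an unconstrained optimizer. When the dimension $m$ or the order $q$ is large, \citet[Section 3.1]{HMW} suggest the approximate Whittle likelihood as the objective, since it requires only the periodogram and the model spectrum at Fourier frequencies.

An unconstrained estimator can exist only if this likelihood is bounded. The filter has $m^2q$ parameters and a sample of length $T$ contains $mT$ numbers, so one might expect a length of about $mq$ to be enough. It is enough for a vector autoregression (VAR), which has the same number of parameters. We show that the VEXP needs a length of the order of the \emph{square} of $mq$, and we find the asymptotically sharp constant.

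The reason is that the inverse of a VEXP filter can shrink every direction at every Fourier frequency, except for one direction on a band holding a fraction of about $1/q$ of the frequencies. If the data are annihilated in that one direction on that one band, then all the residuals can be sent to zero. On a grid of $n$ frequencies, this sets about $m^2q$ parameters against only $n/q$ equations.

Sample sizes that guarantee a bounded likelihood are called maximum likelihood thresholds. They have been studied for Gaussian graphical models \citep{Buhl,GS} and for matrix normal models \citep{DKH}, where \citet{DM} found them exactly by using the connection with invariant theory due to \citet{AKRS}. As in that work, we exhibit unboundedness by driving the data to zero along a one-parameter group. However, those models are algebraic, and the VEXP is not. Its likelihood can also diverge through rapid oscillation, and our upper bound needs a Diophantine estimate to exclude this. For the VEXP itself, the closest work is \citet{Cavicchioli}, who establishes consistency and other large-sample properties of Whittle estimators in a class containing the model. We know of no earlier bound on its threshold.

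Section~\ref{sec:model} defines the likelihood and records the scalar and VAR benchmarks. Section~\ref{sec:threshold} states the results, Section~\ref{sec:illus} illustrates their size, and Section~\ref{sec:conc} discusses their scope. All proofs of the propositions are in the Appendix.

\section{The VEXP Model and its Likelihood}\label{sec:model}

\subsection{Preliminaries}

We write $\,'$ for transpose, $\,^*$ for conjugate transpose, and $e_1,\dots,e_m$ for the coordinate vectors. Unless stated otherwise, $m\ge2$. Let $\PP$ be the space of complex $m\times m$ matrix polynomials of degree at most $q$ that vanish at $z=0$. A polynomial is \emph{real} if its coefficients are. The VEXP($q$) model has parameter $\varpi=(\Omega_0,\Omega)$, with $\Omega_0$ real symmetric and $\Omega\in\PP$ real, and spectral density
\[
 f_\varpi(\lambda)=e^{\Omega(z)}\,e^{\Omega_0}\,\{e^{\Omega(z)}\}^*,\qquad z=e^{-i\lambda}.
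\]

Let $X_1,\dots,X_T\in\RR^m$ be a sample, modeled as having mean zero. Throughout, $n$ is an integer with
\[
 T\le n\le 2T .
\]
The \emph{grid} consists of the points $z_j=e^{-i\lambda_j}$, where $j$ is taken modulo $n$ and $\lambda_j=2\pi j/n\in(-\pi,\pi]$. Put $d_j=T^{-1/2}\sum_tX_tz_j^t$, so that the periodogram is $d_jd_j^*$.

An index set $J$ is \emph{symmetric} if $J=-J$. An array $(x_j)_{j\in J}$ on such a set is symmetric if $x_{-j}=\overline{x_j}$. Symmetric arrays of scalars form a real space of dimension $|J|$. If $|J|\le T$, then by polynomial interpolation the linear map from the sample to $d_J=(d_j)_{j\in J}$ is onto the symmetric arrays of vectors. Null sets of arrays therefore correspond to null sets of samples, and nonempty open sets to nonempty open sets.

``Almost every'' refers to Lebesgue measure. Under any nonsingular Gaussian law, including that of a VEXP, null sets have probability zero and nonempty open sets have positive probability.

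\subsection{The approximate Whittle likelihood}

The approximate Whittle deviance is
\begin{equation}\label{eq:W}
 \WW(\varpi)=\tr\Omega_0+\frac1n\sum_jd_j^*f_\varpi(\lambda_j)^{-1}d_j ,
\end{equation}
and the likelihood is \emph{bounded} if $\inf_\varpi\WW>-\infty$. The usual grid has $n=T$, while \citet{HMW} take $n=2T$.

Write $e^{-\Omega_0/2}=\tau S$, where $\tau>0$ and $S$ is real and positive definite with $\det S=1$. Minimizing over $\tau$ turns (\ref{eq:W}) into $m\log(Q/m)+m$, where
\begin{equation}\label{eq:Q}
 Q(S,\Omega)=\frac1n\sum_j\big|Se^{-\Omega(z_j)}d_j\big|^2 .
\end{equation}
Hence the likelihood is bounded if and only if $\inf Q>0$.

The formula printed in \citet{HMW} differs from (\ref{eq:W}) in two respects, neither of which affects our results. It counts the frequency $\pi$ twice, which changes $Q$ by a factor of at most two. It also has $f_{-\varpi}$ in place of $f_\varpi^{-1}$. These matrices differ in general, but the resulting criterion is (\ref{eq:W}) for the transposed cepstral matrices and the time-reversed sample.

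\subsection{Two benchmarks}

If $m=1$ and $n>q$, then $\sum_j\Omega(z_j)=0$. The inequality of arithmetic and geometric means gives $Q\ge\prod_j|d_j|^{2/n}$, so the likelihood is bounded for almost every sample.

For a VAR($q$), the filter $e^{-\Omega(z)}$ in (\ref{eq:Q}) is replaced by a polynomial of degree $q$ with constant term $I$. Then $Q\ge c\,\tr(S^2)\ge cm$, where $c$ is the least eigenvalue of the normalized Gram matrix of the $m(q+1)$ sequences $j\mapsto z_j^k\,e_a'd_j$, $0\le k\le q$. Suppose that $T\ge m(q+1)$. The Gram determinant is a polynomial in the data, and it is nonzero when the $a$th series is a unit impulse at time $1+(a-1)(q+1)$. Thus $c>0$ for almost every sample.

\section{The Threshold}\label{sec:threshold}

\subsection{Unbounded likelihoods}

We say that a sample \emph{collapses} if there is a real $\Omega\in\PP$ such that
\[
 e^{-t\Omega(z_j)}d_j\longrightarrow0\quad\text{as }t\to\infty,\quad\text{for every }j .
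\]
The fitted innovation covariance matrix then tends to zero along a ray of parameters, and the likelihood is unbounded.

\begin{Proposition}\label{prop:lower}
Let $h$ be an integer with $6\le h\le q$ and $h\equiv2\pmod4$.
\begin{enumerate}
\item[(i)] If $n\le h\{(m^2-1)q-m\}$, then every sample in some nonempty open set collapses.
\item[(ii)] If $m\ge5$ and $n\le h\{\lfloor(m-3)^2/4\rfloor(q-1)-1\}$, then almost every sample collapses.
\item[(iii)] If $k\ge0$ is an integer with $\max(h+k,2k+2)\le q$, and $n\le h\{(m-1)(k+1)-1\}$, then almost every sample collapses.
\end{enumerate}
\end{Proposition}

The proof starts from a polynomial whose eigenvalues on the grid all have positive real part, apart from one eigenvalue on the band $|\lambda|\le\pi/h$. A triangular polynomial cannot do this when $n$ is large and its diagonal entries would each need such a band, so the coupling between the series is essential to the construction. We then move the left eigenvector of the exceptional eigenvalue until it annihilates the data on the band. In parts (ii) and (iii), this last step amounts to solving a linear system.

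\subsection{Bounded likelihoods}

The next result shows that no other mechanism can do much better.

\begin{Proposition}\label{prop:upper}
If $q\ge1$ and $n\ge\max(q+1,5)\,(m^2q+m)$, then the likelihood is bounded for almost every sample.
\end{Proposition}

A refinement of the proof lowers the leading term from $m^2q^2$ to $(m^2-1)q^2$, which matches Proposition~\ref{prop:lower}. This gives our main result.

\begin{Proposition}\label{prop:main}
For each $\epsilon\in(0,1)$ there is a $q_0$ such that the following hold for all $q\ge q_0$, all $m\ge2$, and all $T\le n\le2T$.
\begin{enumerate}
\item[(i)] If $n\ge(1+\epsilon)(m^2-1)q^2$, then the likelihood is bounded for almost every sample.
\item[(ii)] If $n\le(1-\epsilon)(m^2-1)q^2$, then every sample in some nonempty open set collapses.
\item[(iii)] If $n\le(m^2-1)q^2/25$, then almost every sample collapses.
\end{enumerate}
\end{Proposition}

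The threshold is the product of two factors. The first, $(m^2-1)q$, counts the trace-free cepstral parameters, which are the ones able to move eigenvectors. The second, $q$, is essentially the reciprocal of the smallest fraction of the circle on which a nonzero trigonometric polynomial of degree $q$ and mean zero can be positive.

\subsection{The exceptional samples}

In algebraic models, the exceptional samples above the threshold lie in a proper subvariety, and so are nowhere dense. The VEXP behaves differently.

\begin{Proposition}\label{prop:dense}
Let $m\ge12$, $q\ge4$, and $n=T$. For every $T$, the samples with unbounded likelihood form a dense $G_\delta$ subset of $\RR^{mT}$.
\end{Proposition}

For these models and long series, the exceptional set has measure zero by Proposition~\ref{prop:upper}. Nevertheless, an arbitrarily small change in any sample makes the supremum of the likelihood infinite.

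\section{Illustrations}\label{sec:illus}

Table~\ref{tab} evaluates Propositions~\ref{prop:lower} and \ref{prop:upper} for several models. The last two columns are already fairly close at these orders.

\begin{table}[ht]
\centering\small
\begin{tabular}{|cc|c|c|c|c|}
\hline
 & & VAR bounded & VEXP unbounded & VEXP unbounded & VEXP bounded\\
$m$ & $q$ & a.e.\ if $T\ge$ & a.e.\ if $n\le$ & on an open set if $n\le$ & a.e.\ if $n\ge$\\
\hline
2 & 14 & 30 & 40 & 560 & 870\\
10 & 6 & 70 & 354 & 3,504 & 4,270\\
10 & 14 & 150 & 2,170 & 19,264 & 21,150\\
20 & 6 & 140 & 2,154 & 14,244 & 16,940\\
20 & 14 & 300 & 13,090 & 77,924 & 84,300\\
\hline
\end{tabular}
\caption{Sufficient conditions for a bounded or unbounded approximate Whittle likelihood. Here ``a.e.'' means for almost every sample.}\label{tab}
\end{table}

For example, take twenty monthly series and $q=6$. Twelve years of data make the VAR likelihood almost surely bounded. With eighty years of data, the VEXP likelihood is almost surely unbounded, both for $n=T$ and for $n=2T$. This holds even when the series are independent Gaussian white noises, so that the model is correctly specified.

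\section{Conclusion}\label{sec:conc}

Unconstrained fitting of a VEXP($q$) by the approximate Whittle likelihood requires about $(m^2-1)q^2$ frequencies, for large $q$, before the objective is almost surely bounded. Below a fixed fraction of that number, a global maximizer almost surely fails to exist, and a likelihood ratio test against white noise based on the global supremum almost surely rejects. Some restriction, penalty, or local search must then be part of the definition of the estimator.

Our results concern the likelihood on the grid. We make no claim about the exact Gaussian likelihood, which \citet{HMW} use in their data analyses, or about the integral form of the Whittle likelihood. We have not shown that a bounded likelihood attains its supremum. Nor do we claim that the constant $1/25$, or the restrictions on $m$ and $q$ in Propositions~\ref{prop:lower} and \ref{prop:dense}, are best possible.

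\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Filters with One Expanding Direction}

Fix $h$ as in Proposition~\ref{prop:lower}, and let $J_h=\{j:|\lambda_j|\le\pi/h\}$. Then
\begin{equation}\label{eq:band}
 |J_h|=2\lfloor n/(2h)\rfloor+1\le\min(n/h+1,\,T).
\end{equation}
Call a real $B\in\PP$ a \emph{seed} if the eigenvalues of each $B(z_j)$ have distinct moduli and positive real parts, except that for $j\in J_h$ the eigenvalue of largest modulus may have any real part. This is an open condition.

For $j\in J_h$, let $\ell_j$ be a left eigenvector (a row) for the eigenvalue of largest modulus, chosen so that the array $(\ell_j)$ is symmetric. Its kernel is spanned by the other right eigenvectors. Hence
\begin{equation}\label{eq:kill}
 \ell_jd_j=0\ \text{ for all }j\in J_h
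 \quad\Longrightarrow\quad
 e^{-tB(z_j)}d_j\to0\ \text{ for all }j .
\end{equation}

Let $\TT\subset\PP$ consist of the tridiagonal polynomials whose first row has degree at most $h$ and whose other rows have degree at most $2$. The next construction combines the extremal polynomial of \citet{Babenko} with the graded diagonal scaling of \citet{FF}.

\begin{Lemma}\label{lem:seed}
The space $\TT$ contains a seed.
\end{Lemma}

\paragraph{Proof.}
The four distinct numbers $\pm i$ and $e^{\pm i\pi/h}$ are simple roots of $1+z^h$. Therefore
\[
 \sigma_0(z)=-\frac{z^2(1+z^h)}{(1+z^2)\{1-2z\cos(\pi/h)+z^2\}}
\]
is a real polynomial of degree $h-2$ with no zero on the arc $|\lambda|\le\pi/h$. On the unit circle,
\[
 \re\sigma_0=\frac{1+\cos h\lambda}{4\cos\lambda\,\{\cos(\pi/h)-\cos\lambda\}} .
\]
The zeros of the numerator are double, so $\re\sigma_0=0$ wherever $z^h=-1$. At all other points with $|\lambda|>\pi/h$, it has the sign of $\cos\lambda$.

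For small $\delta>0$, put $g(z)=z+\delta z^2$. On the circle, $\re g=\cos\lambda+\delta\cos2\lambda$ has the sign of $\cos\lambda-c_\delta$, for some $c_\delta\in(0,\delta)$. Put $\omega(z)=z+z^{-1}-2c_\delta$, which is real on the circle. Choose $\delta$ so small that no $\cos\lambda_j$ lies in $(0,c_\delta]$. Then $\omega\re g>0$ on the grid, and $\omega(z_j)$ has the sign of $\cos\lambda_j$ whenever the latter is nonzero.

Now put $\sigma=\sigma_0+\eta(\delta z^2-z^{h-1})$. Where $z^h=-1$, we have $\re\sigma=\eta\re g$. For small $\eta>0$, it follows that $\sigma$ has no zero on the grid and that $\omega\re\sigma>0$ at every $z_j$ with $j\notin J_h$.

Define $H$ by
\[
 H_{11}=\sigma\omega,\qquad H_{12}=\sigma,\qquad H_{k,k+1}=g\ \ (k\ge2),\qquad H_{k+1,k}=-g\ \ (k\ge1),
\]
with all other entries zero. Since $z^2$ divides $\sigma$ and $\deg\sigma\le h-1$, we have $H\in\TT$. The ratios of its successive leading principal minors are
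\[
 R_1=\sigma\omega,\qquad R_2=g/\omega,\qquad R_3=g\omega,\qquad R_4=g/\omega,\qquad\dots
\]
On the grid these are nonzero, and they have positive real part, except possibly for $R_1$ on $J_h$.

Let $B=\diag(1,\epsilon,\dots,\epsilon^{m-1})H$. The sum of the $k\times k$ principal minors of $B(z_j)$ is $\epsilon^{k(k-1)/2}\{R_1\cdots R_k+O(\epsilon)\}$. Substitute $\epsilon^{k-1}y$ into the characteristic polynomial and divide by the lowest power of $\epsilon$. As $\epsilon\downarrow0$, the result tends to a nonzero multiple of $y^{m-k}(y-R_k)$. Thus the eigenvalues of $B(z_j)$ are $\epsilon^{k-1}\{R_k(z_j)+o(1)\}$ for $1\le k\le m$, and $B$ is a seed for small $\epsilon$. $\quad\Box$

\medskip
The next lemma lets us check a rank condition at any convenient complex polynomial and then transfer it to a seed.

\begin{Lemma}\label{lem:transfer}
Let $\LL$ be $\PP$ or $\TT$, and let $\mathcal E$ be a real linear space of real matrix polynomials. Suppose there are $G\in\LL$, left eigenvectors $\ell_j$ of $G(z_j)$, and vectors $x_j\in\ker\ell_j$, for $j\in J_h$, such that these $G(z_j)$ have simple eigenvalues and
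\begin{equation}\label{eq:map}
 E\longmapsto\big(\ell_jE(z_j)x_j\big)_{j\in J_h}
\end{equation}
maps the complexification of $\mathcal E$ onto $\CC^{J_h}$. Then there are a seed $B\in\LL$, with eigenvectors $\ell_j$ as in (\ref{eq:kill}), and a symmetric array $x_j\in\ker\ell_j$, for which (\ref{eq:map}) maps $\mathcal E$ onto the symmetric arrays.
\end{Lemma}

\paragraph{Proof.}
Let $\LL^\circ$ be the set of $G\in\LL$ with simple eigenvalues at every $z_j$, $j\in J_h$. It is the complement of a complex algebraic hypersurface, so it is connected. Let $\mathcal Y$ be the covering space of $\LL^\circ$ obtained by choosing one eigenvalue of each of these $G(z_j)$. We first show that $\mathcal Y$ is connected.

The diagonal members of $\LL^\circ$ form a connected set, over which the eigenvalues are labeled by their positions. Fix $j\in J_h$ and $a<m$. Let $D$ be diagonal, with entries $0$ and $z(z-z_j)$ in positions $a$ and $a+1$, and distinct large multiples of $z$ elsewhere. Its only repeated eigenvalue on $J_h$ is the double zero at $z_j$. Loops in a small ball about $D$ can therefore permute only these two eigenvalues. The loop
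\[
 D+\epsilon z(e_ae_{a+1}'+e^{i\theta}e_{a+1}e_a'),\qquad0\le\theta\le2\pi,
\]
does exchange them, since along it they equal $\pm\epsilon z_je^{i\theta/2}$. The ball meets $\LL^\circ$ in a connected set that contains diagonal members. Thus the monodromy group contains every adjacent transposition at each single $j$, and $\mathcal Y$ is connected.

The arrays with $x_j\in\ker\ell_j$ form a holomorphic vector bundle over $\mathcal Y$. Failure of surjectivity in (\ref{eq:map}) defines an analytic subset of this bundle. The subset is proper by hypothesis, and hence nowhere dense.

Near the seed of Lemma~\ref{lem:seed}, choose the eigenvalues of largest modulus. Write $x_j=\Pi_j(G)y_j$, where $y_j\in\CC^m$ and $\Pi_j(G)$ is the spectral projection onto $\ker\ell_j$. Some maximal minor of (\ref{eq:map}) is then a nonzero holomorphic function of $(G,y)$. The pairs with $G$ real and $y$ symmetric are the real points for a suitable complex linear coordinate system. So the minor is nonzero at such a pair, with $G$ close enough to be a seed. At this pair, (\ref{eq:map}) is the complexification of a real linear map into the symmetric arrays, which is therefore onto. $\quad\Box$

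\subsection{Two Estimates for the Upper Bound}

\citet{Babenko} showed that a nonzero trigonometric polynomial of degree $q$ and mean zero is positive on a fraction at least $1/(q+1)$ of the circle. We need a version that counts grid points.

\begin{Lemma}\label{lem:count}
Let $p$ be a nonzero real trigonometric polynomial of degree at most $q$ and mean zero. The number of $j$ with $p(\lambda_j)>0$ is at least $n/(q+1)-q$. If $n\ge q^2$, it is also at least $(1-13q^{-1/4})\,n/(q+1)$.
\end{Lemma}

\paragraph{Proof.}
Put $M=q+1$ and $\theta_k=\theta+2\pi k/M$ for $0\le k<M$. Then $\sum_kp(\theta_k)=0$. For all but finitely many $\theta$, some $p(\theta_k)$ is therefore positive, and so $\{p>0\}$ has length at least $2\pi/M$. This set consists of at most $q$ open arcs. An arc of length $L$ contains at least $nL/(2\pi)-1$ grid points, which gives the first bound.

For the second, we may assume that $13q^{-1/4}<1$ and that $p^2$ has mean one. Since $p^2$ is nonnegative and has degree less than $2M$, there are $b\in[0,1]$ and $\phi$ with
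\[
 \sum_kp(\theta_k)^2=M\{1+b\cos(M\theta+\phi)\}\ge Mc(\theta)^2,
 \qquad c(\theta)=\Big|\cos\frac{M\theta+\phi}2\Big| .
\]
The positive terms among the $p(\theta_k)$ sum to $\frac12\sum_k|p(\theta_k)|\ge\frac12\sqrt M\,c(\theta)$.

Call an arc $A$ of $\{p>0\}$ short if its length is at most $q^{-3/2}$, and long otherwise. On a short arc, $p\le q^{-9/4}(\int_A\ddot p^{\,2})^{1/2}$, because $p$ vanishes at both ends. A short arc contains at most one $\theta_k$, and $\int_{-\pi}^{\pi}\ddot p^{\,2}\le2\pi q^4$. By the Cauchy--Schwarz inequality, the $\theta_k$ in short arcs contribute at most $\sqrt{2\pi M}\,q^{-1/4}$ to the sum of positive terms.

Consequently, some $\theta_k$ lies in a long arc whenever $c(\theta)>6q^{-1/4}$. This condition fails for a fraction at most $6q^{-1/4}$ of all $\theta$. So the long arcs have total length at least $(1-6q^{-1/4})2\pi/M$. Since $n\ge q^2$, a long arc of length $L$ contains at least $(1-2\pi q^{-1/2})nL/(2\pi)$ grid points. Summing over the long arcs completes the proof. $\quad\Box$

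\medskip
Put
\[
 P=(m^2-1)q+m-1,\qquad\kappa=mn+2 .
\]
For an integer $k\ge1$, let $\mathcal O_k$ be the set of real trace-free $\Lambda\in\PP$ such that every $\Lambda(z_j)$ has simple eigenvalues of modulus at most $k$. For symmetric $J$, let $Y_k(J)$ be the set of symmetric arrays $(x_j)_{j\in J}$ that satisfy
\begin{equation}\label{eq:fit}
 we^{-\Lambda(z_j)}x_j=0\quad\text{for all }j\in J,
\end{equation}
for some $\Lambda\in\mathcal O_k$ and some real unit row $w$.

\begin{Lemma}\label{lem:dio}
For almost every sample there is a $c>0$ such that
\[
 \operatorname{dist}\{d_J,Y_k(J)\}\ge ck^{-\kappa}
\]
for all $k\ge1$ and all symmetric $J$ with $P<|J|\le T$.
\end{Lemma}

\paragraph{Proof.}
We use the following published result. The real field, with the exponential function and with sine and cosine restricted to $[-\pi,\pi]$, is o-minimal \citep{DMi}. In particular, the members of any family of subsets of $\RR$ definable in this structure have a uniformly bounded number of connected components \citep[Chapter 3]{vdD}. The volume bound that we derive from this is a standard one in tame geometry \citep{YC}.

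Fix $J$. The pairs $(w,\Lambda)$, with $\Lambda$ any real trace-free member of $\PP$, form a manifold of dimension $P$. The symmetric solutions of (\ref{eq:fit}) form a smooth vector bundle of rank $(m-1)|J|$ over it. Since $P+(m-1)|J|<m|J|$, the set of all solutions is null.

For a real array $N=(N_{aj})$, with $1\le a\le m$ and $j\in J$, let $Y(N)$ be the set of symmetric $x$ with the following property. There are a pair $(w,\Lambda)$ and diagonalizations $\Lambda(z_j)=V_j\diag_a(\mu_{aj})V_j^{-1}$ such that, for all $a$ and all $j\in J$,
\[
 |\im\mu_{aj}-2\pi N_{aj}|\le\pi,\qquad
 wV_j\diag_a\big(e^{-\mu_{aj}+2\pi iN_{aj}}\big)V_j^{-1}x_j=0 .
\]
This is a definable family with parameter $N$. For integer $N$, the equation is (\ref{eq:fit}), so $Y(N)$ is null. Moreover, $Y_k(J)$ is covered by the at most $(2k+1)^{mn}$ sets $Y(N)$ with integer entries $|N_{aj}|\le k$.

Intersect such a $Y(N)$ with a fixed cube. For $0<\epsilon\le1$, thicken the result by $[-\epsilon,\epsilon]$ in each real coordinate direction in turn. At each step, every line in the current direction meets the current set in a number of components that is bounded independently of the line, of $N$, and of $\epsilon$. By Fubini's theorem, each step adds volume $O(\epsilon)$. Thus, within any fixed cube, the $\epsilon$-neighborhood of $Y(N)$ has volume $O(\epsilon)$, uniformly in integer $N$.

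For $c\le1$, the points of the cube that lie within $ck^{-\kappa}$ of $Y_k(J)$ for some $k$ therefore have volume
\[
 O\Big(c\sum_{k\ge1}(2k+1)^{mn}k^{-mn-2}\Big)=O(c).
\]
Let $c\downarrow0$, and take the union over countably many cubes and finitely many $J$. $\quad\Box$

\subsection{Technical Proofs}

\paragraph{Proof of Proposition \ref{prop:lower}.}
(i) We apply Lemma~\ref{lem:transfer} with $\LL=\PP$, taking for $\mathcal E$ the real members of $\PP$. Let $D=\diag(1,\dots,m)$, $U=\sum_{a<m}e_ae_{a+1}'$, and $V(z)=\exp(\epsilon z^{q-1}U)$. Since $UD-DU=U$,
\[
 G=zVDV^{-1}=zD+\epsilon z^qU\in\PP .
\]
Assign to each $j\in J_h$ a pair $(a,b)$ with $a\ne b$, and take $\ell_j=e_a'V(z_j)^{-1}$ and $x_j=V(z_j)e_b$. Let $E=F+\Delta/\epsilon$, where $F\in\PP$ is off-diagonal and $\Delta\in\PP$ is diagonal. As $\epsilon\to0$, the number $\ell_jE(z_j)x_j$ tends to the value at $z_j$ of
\[
 F_{ab}(z)+1_{\{b=a+1\}}\,z^{q-1}\{\Delta_{aa}(z)-\Delta_{bb}(z)\}.
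\]
These polynomials can be chosen independently for different pairs $(a,b)$. Each is an arbitrary combination of $z,\dots,z^{2q-1}$ when $b=a+1$, and of $z,\dots,z^q$ otherwise. So the limiting map is onto if each pair is assigned at most $2q-1$ or $q$ indices, respectively. This is possible because, by (\ref{eq:band}),
\[
 |J_h|\le(m^2-1)q-m+1=m(m-1)q+(m-1)(q-1).
\]
Hence (\ref{eq:map}) is onto for small $\epsilon\ne0$, and the lemma supplies a seed $B$ and an array $x$.

Let $\mu_j$ be the eigenvalue of $B(z_j)$ belonging to $\ell_j$, and put $d_j^0=\{\mu_jI-B(z_j)\}x_j$. This array is symmetric, and $\ell_jd_j^0=0$. Differentiating the eigenvector equation in the direction $E$ gives
\[
 \dot\ell_j\{\mu_jI-B(z_j)\}=\ell_jE(z_j)-\dot\mu_j\ell_j ,
\]
so that $\dot\ell_jd_j^0=\ell_jE(z_j)x_j$. Thus $B\mapsto(\ell_jd_j^0)_{j\in J_h}$ has surjective derivative at our seed. By the implicit function theorem, every symmetric array $d_{J_h}$ near $d^0$ is annihilated by the eigenvectors of some nearby seed. Now apply (\ref{eq:kill}) and $|J_h|\le T$.

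(ii) and (iii). Take disjoint sets $I_1,I_2\subset\{1,\dots,m\}$. Let $\mathcal E$ consist of the real matrix polynomials $Z$ of degree at most $k$ that are supported on $I_1\times I_2$, with constant terms allowed. Suppose that
\begin{equation}\label{eq:room}
 |J_h|\le|I_1|\,|I_2|\,(k+1).
\end{equation}
Assign at most $k+1$ indices $j$ to each $(a,b)\in I_1\times I_2$. With $G=zD$, $\ell_j=e_a'$, and $x_j=e_b$, the map (\ref{eq:map}) is onto by polynomial interpolation.

Lemma~\ref{lem:transfer} gives a seed $B\in\TT$ for which $Z\mapsto(\ell_jZ(z_j)d_j)_{j\in J_h}$ is onto for some symmetric $d_{J_h}$. A maximal minor of this map is then a nonzero polynomial in $d_{J_h}$. For almost every sample, we can therefore find $Z\in\mathcal E$ with
\[
 \ell_j\{I+Z(z_j)\}d_j=0\quad\text{for all }j\in J_h .
\]
Put $\Omega=(I-Z)B(I+Z)$, which is real and vanishes at zero. Since $Z^2=0$, we have $e^{-t\Omega}=(I-Z)e^{-tB}(I+Z)$. By (\ref{eq:kill}), the sample collapses provided that $\deg\Omega\le q$.

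For (ii), take $k=q-2$, $I_1=\{3,\dots,r-1\}$, and $I_2=\{r+1,\dots,m\}$, with $r$ chosen so that $|I_1||I_2|=\lfloor(m-3)^2/4\rfloor$. As $B$ is tridiagonal, $ZBZ=0$. Neither $ZB$ nor $BZ$ involves $B_{11}$ or $B_{12}$. Hence $\deg\Omega\le\max(h,k+2)=q$.

For (iii), take $I_1=\{1\}$ and $I_2=\{2,\dots,m\}$. Then $BZ$, $ZB$, and $ZBZ$ have degrees at most $h+k$, $k+2$, and $2k+2$, so again $\deg\Omega\le q$. In both cases, (\ref{eq:room}) follows from (\ref{eq:band}) and the hypothesis on $n$. $\quad\Box$

\paragraph{Proof of Proposition \ref{prop:upper}.}
We prove the conclusion under the following two conditions, both of which follow from the hypothesis and the first bound of Lemma~\ref{lem:count}.
\begin{enumerate}
\item[(H1)] $n\ge5m^2q$.
\item[(H2)] Every nonzero real scalar polynomial $s$ of degree at most $q$ with $s(0)=0$ has $\re s(z_j)>0$ for more than $P$ indices $j$.
\end{enumerate}

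Take a sample as in Lemma~\ref{lem:dio}, and suppose that $Q(S,\Omega)\to0$ along a sequence. We suppress the sequence index and pass to subsequences freely. Constants may depend on $m,q,n$, on the sample, and on the subsequence. After a small perturbation of each term, every $\Omega(z_j)$ has simple eigenvalues.

Write $\Omega=\Lambda-sI$ with $\Lambda$ trace-free, and let $\rho$ be the least positive integer with $\Lambda\in\mathcal O_\rho$. Put
\[
 A_j=Se^{-\Omega(z_j)}=e^{s(z_j)}Se^{-\Lambda(z_j)} .
\]
Then $A_jd_j\to0$ and $|\det A_j|=e^{m\re s(z_j)}$.

\emph{Step 1: few of the $A_j$ are large.}
We may assume that each $\|A_j\|\rho^{-\kappa}$ converges in $[0,\infty]$ and that each $A_j/\|A_j\|$ converges. Let $J$ be the symmetric set of indices for which the first limit is nonzero.

Suppose that $|J|>P$. Choose a symmetric $J_0\subset J$ with $P<|J_0|\le P+2$, and note that $P+2\le T$ by (H1). Choose a fixed real row $u$ that annihilates none of the limits of $A_j/\|A_j\|$. For $j\in J_0$, orthogonal projection onto $\ker(uA_j)$ moves $d_j$ by $|uA_jd_j|/|uA_j|=o(\rho^{-\kappa})$. The projected array belongs to $Y_\rho(J_0)$, with $w=uS/|uS|$. This contradicts Lemma~\ref{lem:dio}, so $|J|\le P$.

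By (H2) and compactness of the unit sphere of polynomials, there is a $c>0$ with
\[
 0\le c\|s\|\le\max_{j\notin J}\re s(z_j)\le\max_{j\notin J}\log\|A_j\| .
\]
The last expression minus $\kappa\log\rho$ tends to $-\infty$. Hence $\rho\to\infty$ and $\|s\|=O(\log\rho)$. For $j\notin J$, both $\|A_j\|$ and $\|A_j^{-1}\|\le\|A_j\|^{m-1}/|\det A_j|$ are therefore bounded by a power of $\rho$. If $\Lambda(z_j)v=\mu v$, then $A_jv=e^{s(z_j)-\mu}Sv$. We conclude that every such eigenpair satisfies
\begin{equation}\label{eq:stretch}
 \log\frac{|Sv|}{|v|}=\re\mu+O(\log\rho),\qquad j\notin J .
\end{equation}

\emph{Step 2: the limiting spectrum.}
The coefficients of $\det\{yI-\Lambda(z)/\rho\}$, as a polynomial in $y$, have degree at most $mq<n$ in $z$ and are bounded on the grid. So we may assume that this polynomial converges to a real polynomial $\chi(y,z)$, monic in $y$.

The coefficient of $y^{m-k}$ in $\chi$ has degree at most $kq$, so the roots in $y$ are $O(1+|z|^q)$. They sum to zero, and $\chi(y,0)=y^m$. Some $\Lambda(z_j)$ has spectral radius above $\rho-1$, so $\chi\ne y^m$. Let $y_{1j},\dots,y_{mj}$ be the roots of $\chi(\cdot,z_j)$, and put $\alpha_j=\max_a\re y_{aj}\ge0$.

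\emph{Step 3: the $\alpha_j$ agree at more than $2m^2q$ indices.}
Let $(\mu_{aj},v_{aj})$ be the eigenpairs of $\Lambda(z_j)$, with $|v_{aj}|=1$. We may assume that $\mu_{aj}/\rho\to y_{aj}$, and that $v_{aj}$ and $Sv_{aj}/|Sv_{aj}|$ converge. Choose a fixed row $u$ that annihilates none of these limiting vectors. By (\ref{eq:stretch}), the numbers $\xi_{aj}=uSv_{aj}/(uv_{aj})$ satisfy
\[
 \rho^{-1}\log|\xi_{aj}|\longrightarrow\re y_{aj},\qquad j\notin J .
\]

For a row $w$, let $K(w,z)$ be the determinant with rows $w,\,w\Lambda(z),\dots,w\Lambda(z)^{m-1}$. Its degree in $z$ is at most $\gamma=qm(m-1)/2$. In the basis of eigenvectors, Vandermonde's formula shows that $K(w,z_j)$ is $\prod_a(wv_{aj})$ times a nonzero factor that does not depend on $w$. Thus $K(u,z_j)\ne0$, and for any real $\beta$,
\[
 K(uS-e^{\beta\rho}xu,\,z_j)=K(u,z_j)\prod_a(\xi_{aj}-e^{\beta\rho}x).
\]
Let $F(z)$ be the vector of coefficients of $K(uS-e^{\beta\rho}xu,z)$ as a polynomial in $x$. The norm of a product of $m$ linear polynomials is comparable to the product of their norms. Writing $\asymp$ for equality up to bounded factors, we get
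\begin{equation}\label{eq:ratio}
 \frac{|F(z_j)|}{|K(u,z_j)|}\asymp\prod_a\max(|\xi_{aj}|,e^{\beta\rho}).
\end{equation}

Along a further subsequence, which may depend on $\beta$, the polynomials $F/\|F\|$ and $K(u,\cdot)/\|K(u,\cdot)\|$ converge. Each limit is nonzero and vanishes at no more than $\gamma$ grid points. Apart from at most $2\gamma$ indices, the left side of (\ref{eq:ratio}) is therefore comparable to $\|F\|/\|K(u,\cdot)\|$, which does not depend on $j$. Take logarithms and divide by $\rho$. It follows that
\[
 \sum_a\max(\re y_{aj},\beta)
\]
has the same value for all but at most $2\gamma$ of the indices $j\notin J$.

This sum equals $m\beta$ exactly when $\alpha_j\le\beta$. So for every $\beta$, one of the sets $\{j\notin J:\alpha_j\le\beta\}$ and $\{j\notin J:\alpha_j>\beta\}$ has at most $2\gamma$ members. After we discard the $2\gamma$ smallest and the $2\gamma$ largest of these $\alpha_j$, the rest must share a value $\alpha$. By (H1), their number is at least $n-P-4\gamma>2m^2q$.

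\emph{Step 4: this is impossible.}
Write $\chi=y^{m-r}\chi_1$, where $r\ge1$ and $\chi_1(0,z)\not\equiv0$. If $\alpha_j=\alpha$, then $\chi_1(\cdot,z_j)$ has a root $y$ with real part $\alpha$. This is clear when $\alpha>0$. When $\alpha=0$, it holds because the roots of $\chi$ sum to zero and so all have real part zero. Since $\chi_1$ is real, $2\alpha-y=\overline y$ is a root of $\chi_1(\cdot,1/z_j)$.

Let $y_1(z),\dots,y_r(z)$ be the roots of $\chi_1(\cdot,z)$. The resultant
\[
 \prod_{a,b\le r}\{y_a(z)+y_b(1/z)-2\alpha\}
\]
is a Laurent polynomial in $z$. By the bound on the roots in Step 2, its exponents lie between $-m^2q$ and $m^2q$. By Step 3 it has more than $2m^2q$ zeros, so it vanishes identically.

Hence $\chi_1(y,z)$ and $\chi_1(2\alpha-y,1/z)$ have a common monic factor of positive degree over $\CC(z)$. By Gauss's lemma, its coefficients lie in both $\CC[z]$ and $\CC[1/z]$, so they are constant. Thus $\chi_1(y_0,z)\equiv0$ for some constant $y_0$. Setting $z=0$ gives $y_0=0$, contrary to the definition of $\chi_1$. Therefore $\inf Q>0$. $\quad\Box$

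\paragraph{Proof of Proposition \ref{prop:main}.}
(i) Since $m^2-1\ge3m^2/4$, condition (H1) holds for $q\ge7$. By the second bound of Lemma~\ref{lem:count}, the number of indices in (H2) is at least
\[
 (1-13q^{-1/4})(1+\epsilon)\,\frac{(m^2-1)q^2}{q+1}.
\]
For $q$ large in terms of $\epsilon$ alone, this exceeds $(m^2-1)(q+1)>P$. The preceding proof now applies.

(ii) Apply Proposition~\ref{prop:lower}(i) with $h\ge q-3$. Its range includes all $n\le(m^2-1)(q-1)(q-3)$.

(iii) For $m\le5$, apply Proposition~\ref{prop:lower}(iii) with $k=\lfloor q/2\rfloor-1$ and $q-k-3\le h\le q-k$. Its bound on $n$ is $\{1+o(1)\}(m-1)q^2/4$, and $(m-1)/4\ge(m^2-1)/24$. For $m\ge6$, apply Proposition~\ref{prop:lower}(ii) with $h\ge q-3$. Its bound on $n$ is at least $\lfloor(m-3)^2/4\rfloor(q-2)(q-3)$, and
\[
 \lfloor(m-3)^2/4\rfloor\ge(m-2)(m-4)/4\ge(m^2-1)/24 .
\]
In both cases, the range includes all $n\le(m^2-1)q^2/25$ once $q$ exceeds an absolute constant. $\quad\Box$

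\paragraph{Proof of Proposition \ref{prop:dense}.}
For each $k$, the samples with $\inf Q<1/k$ form an open set. So those with $\inf Q=0$ form a $G_\delta$ set, and it remains to prove density. We use Kronecker's theorem: if $\phi_1,\dots,\phi_r$ are rationally independent, then the points $L(\phi_1,\dots,\phi_r)$, $L>0$, are dense modulo $2\pi$.

Fix a transcendental $b\in(0,1)$, and put
\[
 g=z+\delta z^2,\qquad p=g\,(z-b)(1-bz),\qquad \phi=\frac{z}{(z-b)(1-bz)},
\]
so that $p\phi=zg$. On the circle, $\phi=(1-2b\cos\lambda+b^2)^{-1}>0$ and $\re p=(\cos2\lambda+\delta\cos3\lambda)/\phi$. Since $\cos2\lambda$ and $\cos3\lambda$ have no common zero, we can fix a real $\delta$ with $\re p\ne0$ on the grid.

The numbers $\phi(z_j)$, $0\le j\le n/2$, are rationally independent. Indeed, as $b$ is transcendental, a rational relation among them would be an identity between rational functions of $b$ whose poles are disjoint.

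Let $R=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For $K,L>0$, define the real $4\times4$ polynomial
\[
 G_L=\begin{pmatrix}Kp\,I&\sqrt{KL}\,z\,(I+R)\\ \sqrt{KL}\,g\,(I+R)&-Kp\,I\end{pmatrix}.
\]
It has degree $4$ and vanishes at zero. Diagonalizing $R$ splits it into two $2\times2$ blocks, in which $R$ is replaced by $\iota=\pm i$. At a grid point, with $L$ fixed and $K\to\infty$, the eigenvalues of a block are
\[
 \pm(K^2p^2+2\iota KLp\phi)^{1/2}=\pm\{Kp+\iota L\phi+O(1/K)\}.
\]
Its spectral projections tend to the coordinate projections. Therefore
\[
 e^{-Kp}e^{G_L}\to\diag(e^{L\phi R},0)\ \text{ if }\re p>0,\qquad
 e^{Kp}e^{G_L}\to\diag(0,e^{-L\phi R})\ \text{ if }\re p<0 .
\]

Let $G=\diag(G_{L_1},G_{L_2},G_{L_3},0)\in\PP$ and $w=e_1'+e_3'+\dots+e_{11}'$. As $K\to\infty$, a scalar multiple of $we^{G(z_j)}$ tends to a row $r_j(\theta)$. This row has $(\cos\theta_a,\sin\theta_a)$ in one half of its $a$th block, for $a=1,2,3$, and zeros elsewhere. Here $\theta_a=\pm L_a\phi(z_j)$, and both the half and the sign are determined by the sign of $\re p(z_j)$.

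Let $C_0$ be the matrix whose odd rows are $e_1'$ and whose even rows are $e_2'$. Then
\[
 r_j(\theta)C_0d_j=(e_1'd_j)\sum_a\cos\theta_a+(e_2'd_j)\sum_a\sin\theta_a .
\]
For a dense set of samples, the real span of $e_1'd_j$ and $e_2'd_j$ is $\CC$ at each nonreal $z_j$, and $\RR$ at each real $z_j$. Fix such a sample. The displayed function of $\theta\in\RR^3$ vanishes at $(0,2\pi/3,4\pi/3)$, where its derivative is onto $\CC$ or $\RR$, respectively. So we can fix a real invertible $C$ near $C_0$ for which each equation $r_j(\theta)Cd_j=0$ has a solution $\theta^{(j)}$.

By Kronecker's theorem, choose $L_1,L_2,L_3$ so that $\pm L_a\phi(z_j)$ is as close as we wish to $\theta_a^{(j)}$ modulo $2\pi$, for all $a$ and all $0\le j\le n/2$. Then take $K$ large. Since $|r_j(\theta)C|\ge\sqrt3/\|C^{-1}\|$, each $d_j$ is as close as we wish to the kernel of $we^{G(z_j)}C$. Negative indices follow by conjugation. Project each $d_j$ orthogonally onto this kernel. The projected array is symmetric, and because $n=T$, it comes from a nearby real sample.

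For this sample and $\Omega=-C^{-1}GC$, the nonzero real row $wC$ annihilates every residual $e^{-\Omega(z_j)}d_j$. Let $S$ have eigenvalue $t^{m-1}$ along $(wC)'$ and $t^{-1}$ on the orthogonal complement. Then $Q(S,\Omega)\to0$ as $t\to\infty$. $\quad\Box$

\end{document}
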